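# Lifting Conformal and Rank Martingales at Their Exact Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal and rank test martingales for randomness and independence are valid at stopping times that depend only on the ranks. Adjusters restore validity in the data filtration, but they divide exponentially growing evidence by roughly $T$ or more after $T$ observations. This paper determines the factor that is actually required. For every smooth finite-state betting strategy on sequential ranks, the largest null expectation at a data-dependent stopping time $\tau\le T$ falls into one of three regimes. It is asymptotic to $\sqrt{2vT/\pi}$, it is $(\log T)^{1-\lambda+o(1)}$, or it is bounded, where $v$ and $\lambda$ are explicit functions of the bets. Two consequences stand out. First, the standard simple jumper, divided by a constant, is an e-process in the full data filtration. Second, the exponent for independence testing is the maximal correlation of the bet. We also give a closed-form, finite-sample lifter for arbitrary adaptive bets.

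## 1 Introduction

How much of the evidence in a conformal test martingale survives if the analyst looks at the data before deciding when to stop? Randomness and independence admit no nontrivial test martingales in the data filtration (Ramdas et al., 2022; Henzi and Law, 2024). A standard response is to bet on sequential ranks. The resulting martingale yields a valid threshold test, but its value at a data-dependent stopping time need not be an e-value. It therefore cannot safely be averaged with other evidence or passed to a procedure that requires e-values.

Choe and Ramdas (2026) repair this with adjusters. They prove that adjusters are necessary among increasing functions of the running maximum that must work for every e-process, and they ask whether the structure of a particular problem allows a better lifter. We answer this for their examples on randomness and independence. A better lifter exists, and for a broad class of strategies we identify the cost that no lifter can avoid.

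### 1.1 Background: E-processes and adjusters

A nonnegative process $(\mathfrak e_t)$ adapted to $\mathbb F=(\mathcal F_t)$ is an *e-process* for a null $\mathcal P$ in $\mathbb F$ if $\mathbb E_P[\mathfrak e_\tau]\le1$ for all $P\in\mathcal P$ and all $\mathbb F$-stopping times $\tau$. Bounded stopping times suffice (Ramdas et al., 2020, Lemma 6), so we consider only these. A *test martingale* is a nonnegative martingale under every $P\in\mathcal P$ that starts at one.

An *adjuster* is an increasing function $\mathsf A$ with $\int_1^\infty \mathsf A(x)x^{-2}dx\le1$ (Dawid et al., 2011; Shafer et al., 2011). If $M$ is a test martingale in $\mathbb G\subseteq\mathbb F$, then $\mathsf A(\max_{i\le t}M_i)$ is an e-process in $\mathbb F$ (Choe and Ramdas, 2026, Theorem 2). The integral condition forces $x/\mathsf A(x)$ to exceed every multiple of $\log x$ along a sequence, and the default mixture adjuster has $x/\mathsf A(x)\sim\log^2x$. When $M_T$ grows exponentially, these factors have orders $T$ and $T^2$.

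### 1.2 A motivating example from randomness testing

Choe and Ramdas simulate several conformal martingales at data-dependent stopping times. For a constant bet, they find a null mean of about $1.39$. For the default simple jumper of Vovk et al. (2021), they detect no violation. Their theory prescribes the same adjuster for both.

The two martingales are in fact very different. The table gives the worst null mean over data-dependent stopping times up to $T$, as derived in Section 5.

| Test martingale | Worst null mean |
|---|---|
| Constant conformal bet $1+\theta(s-\frac12)$ | $\sim\lvert\theta\rvert\sqrt{T/(6\pi)}$ |
| Rank test of independence, copula bet with maximal correlation $\rho$ | $(\log T)^{\rho+o(1)}$ |
| Default simple jumper | Bounded; $\sqrt{12}$ in the limit of late stopping |

### 1.3 Related work on the cost of optional stopping

Conformal test martingales originate with Vovk et al. (2003). Pérez-Ortiz et al. (2024) exhibit a similar failure of optional stopping for the scale-invariant $t$-test, and Balsubramani (2026) studies martingales at general random times. To our knowledge, adjusters are the best previously known way to lift conformal and rank martingales, and no growth rate was known for their worst stopped mean.

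For exponential families, Hao and Grünwald (2024) show that the form of the optimal e-value depends on a comparison of null and alternative covariances. Our comparison of $\Sigma$ with the identity is an infinite-dimensional relative of their condition. Corenflos (2026) obtains an iterated-logarithm price of anytime-validity relative to fixed-horizon log-optimal e-values. Our benchmark is instead a given martingale in a coarser filtration, and an iterated-logarithm price is one of three possibilities.

Several tools below are classical. Bounding a stopped mean by summed positive drifts is the usual quasimartingale argument. The Dirichlet calculation in Corollary 1 is familiar from training-conditional coverage (Vovk, 2012). We also use perturbed test functions (Kushner, 1984) and the Poisson-equation decomposition from stochastic approximation (Benveniste et al., 1990).

**Paper outline.** Section 2 defines the cost of lifting. Section 3 gives the finite-sample lifter, and Section 4 states the characterization theorem. Section 5 treats three use cases, and Section 6 discusses implications and limits. Proofs are in the appendix.

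## 2 Sequential ranks and the cost of lifting

### 2.1 The two filtrations

We observe $Z_t\in\mathbb R^d$ for $t\ge1$. The null $\mathcal P$ says that these vectors are IID with independent coordinates. For $d=1$ this is the randomness null, and $Z_t$ may be any fixed nonconformity score of a general observation. For $d=2$ it is the independence null.

With independent uniform randomizers $U_t^k$, the *sequential ranks* are
$$
s_t^k=\frac{\#\{i\le t:Z_i^k<Z_t^k\}+U_t^k\,\#\{i\le t:Z_i^k=Z_t^k\}}{t},\qquad k=1,\dots,d.
$$
For $d=1$, these are conformal p-values. Set $\mathcal F_t=\sigma(Z_i,U_i:i\le t)$ and $\mathcal G_t=\sigma(s_1,\dots,s_t)$.

From now on, $P$ denotes the null with uniform marginals. Under $P$ we write $X_t$ for the observations, and $O_t$ for the $d$ vectors of order statistics at time $t$.

**Lemma 1 (The uniform null is least favorable).**

(a) Under $P$, the ranks $s_t$ are IID uniform on $[0,1]^d$, and $O_t$ is independent of $\mathcal G_t$. Together, $O_t$ and $\mathcal G_t$ generate $\mathcal F_t$.

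(b) If $N$ is nonnegative and $\mathbb G$-adapted, then for every $P'\in\mathcal P$,
$$
\sup_{\tau\le T}\mathbb E_{P'}[N_\tau]\le\sup_{\tau\le T}\mathbb E_P[N_\tau],
$$
where $\tau$ ranges over $\mathbb F$-stopping times. Equality holds if $P'$ has continuous marginals.

Our upper bounds therefore cover data with ties, including binary data. For $d=1$, de Finetti's theorem extends them to all exchangeable sequences.

### 2.2 Inflation measures the cost of lifting

The *inflation* of a test martingale $M$ in $\mathbb G$ is
$$
V_T=\sup\{\mathbb E_{P'}[M_\tau]:P'\in\mathcal P,\ \tau\le T\text{ an }\mathbb F\text{-stopping time}\}.
$$
Call a nonincreasing function $\psi:[1,\infty)\to[0,1]$ a *discount* if $\psi(1)+\int_1^\infty\psi\le1$. An example is $\psi(x)=1/(2x\log^2(ex))$.

**Proposition 1.** If an e-process in $\mathbb F$ is at least $M_t/c$ for all $t\le T$, then $c\ge V_T$. Conversely, $\psi(V_t)M_t$ is an e-process in $\mathbb F$ for every discount $\psi$.

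Thus the optimal cost in log-evidence is $(1+o(1))\log V_T$ when $V_T\to\infty$, even without a known horizon. If $V_\infty:=\sup_TV_T$ is finite, then $M/V_\infty$ is an e-process in $\mathbb F$.

## 3 Lifting by discounting

The raw data help a stopping rule only to the extent that they predict the next payoff. Our first result charges for that predictability. It holds for any null and any pair of filtrations.

**Theorem 1 (Lifting by discounting).** Let $\mathbb G\subseteq\mathbb F$, and let $M_t=\prod_{i\le t}m_i$ be a test martingale for a null $\mathcal P$ in $\mathbb G$. Suppose that $\delta_t$ is $\mathcal G_{t-1}$-measurable and that, for every $P'\in\mathcal P$,
$$
\mathbb E_{P'}\big[(\mathbb E_{P'}[m_t\mid\mathcal F_{t-1}]-1)^+\,\big|\,\mathcal G_{t-1}\big]\le\delta_t .
$$
Put $\Lambda_t=1+\sum_{i\le t}\delta_i$. Then $\psi(\Lambda_t)M_t$ is an e-process for $\mathcal P$ in $\mathbb F$, for every discount $\psi$. If $\Lambda_T\le c$ surely, then $V_T\le c$.

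For ranks, $\delta_t$ has a closed form. Write $\|\cdot\|$ for the norm of $L^2([0,1]^d)$. A square-integrable density has the Hoeffding decomposition $f=1+\sum_{J\ne\emptyset}f_J$, where $f_J$ depends only on the coordinates in $J$ and integrates to zero in each of them.

**Corollary 1 (Arbitrary bets on ranks).** Let $M_t=\prod_{i\le t}f_i(s_i)$, where each $f_i$ is a square-integrable density chosen using $s_1,\dots,s_{i-1}$. The conclusions of Theorem 1 hold with
$$
\delta_t=\frac12\Big(\sum_{J\ne\emptyset}\frac{\|f_{t,J}\|^2}{(t+1)^{|J|}}\Big)^{1/2}.
$$

In particular, suppose that $\|f_t-1\|\le c$ for all $t$. Then $\Lambda_T\le1+c\sqrt T$. If every $f_t$ also has uniform marginals, then $\Lambda_T\le1+\frac c2\log(T+1)$.

## 4 Characterizing the cost of lifting

Theorem 1 treats each round separately. The true cost also depends on how the bets interact over time.

### 4.1 Finite-state strategies

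A *smooth finite-state strategy* is a square matrix $f(s)=(f_{ab}(s))$ of nonnegative $C^\infty$ functions on $[0,1]^d$ such that $\Pi=\int f$ is an irreducible, aperiodic stochastic matrix. Let $\nu$ be the stationary row vector of $\Pi$, and $\mathbf 1$ the column of ones. Then
$$
M_t=\nu f(s_1)f(s_2)\cdots f(s_t)\mathbf 1 \tag{1}
$$
is a test martingale in $\mathbb G$. It is the likelihood ratio of a stationary hidden Markov law $\widetilde P$ for the ranks. Constant bets and simple jumpers have this form.

Let $\mathcal H\subset L^2([0,1]^d)$ consist of the additive functions $g(s)=\sum_kg_k(s^k)$ with $\int g_k=0$. Let $G$ be the entrywise orthogonal projection of $f$ onto $\mathcal H$. Define
$$
\bar f=\nu f\mathbf 1,\qquad \bar g=\nu G\mathbf 1,\qquad v=\|\bar g\|^2 .
$$
Here $\bar f$ is the average bet, and $v$ is the sum of the $\chi^2$-divergences of its marginals from the uniform law.

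When $v=0$, define the long-run covariance operator $\Sigma$ on $\mathcal H$ by
$$
\langle g,\Sigma g\rangle=\lim_{n\to\infty}\frac1n\operatorname{Var}_{\widetilde P}\Big(\sum_{i\le n}g(s_i)\Big).
$$
Put $R=\sum_{n\ge0}(\Pi^n-\mathbf 1\nu)$, and let $\bar f_{kl}$ be the bivariate marginals of $\bar f$. Summing the autocovariances gives $\Sigma=I+K$, where $K=K_0+K_1$ has kernels
$$
K_0(x,y)=\sum_{k\ne l}\big(\bar f_{kl}(x^k,y^l)-1\big),\qquad
K_1(x,y)=\nu G(x)RG(y)\mathbf 1+\nu G(y)RG(x)\mathbf 1 . \tag{2}
$$
These kernels are smooth, so $K$ is trace class and the Fredholm determinant $\det\Sigma$ is finite. Let $\lambda\in[0,1]$ be the bottom of the spectrum of $\Sigma$.

### 4.2 The main characterization theorem

**Theorem 2 (The three costs of lifting).** For the test martingale (1), the following hold as $T\to\infty$.

(a) If $v>0$, then $V_T\sim\sqrt{2vT/\pi}$.

(b) If $v=0$ and $\lambda<1$, then $V_T=(\log T)^{1-\lambda+o(1)}$.

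(c) If $v=0$ and $\lambda=1$, then $V_\infty<\infty$. Moreover,
$$
\lim_{n\to\infty}\ \sup_{\tau\ge n}\mathbb E_P[M_\tau]=\sqrt{\det\Sigma}.
$$

In particular, a positive multiple of $M$ is an e-process in the data filtration if and only if $v=0$ and $\Sigma\succeq I$.

The proof has three steps.

1. Since the order statistics are independent of the ranks, bounding $V_T$ reduces to a drift calculation under the null.
2. When $v=0$, multiplying $M$ by the exponential of a quadratic form in the empirical process removes its drift, up to summable errors. The quadratic form is nonnegative exactly when $\Sigma\succeq I$.
3. For the lower bounds, we run the law $M_t\cdot P$ backwards in time. The final sample has its null distribution, and earlier samples arise by deleting points whose ranks follow $\widetilde P$. A stopping rule can detect the resulting change in mean or variance.

The loss in the first two regimes is not confined to rank sequences that the strategy regards as unlikely.

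**Corollary 2 (No e-process avoids the cost).** In cases (a) and (b), let $\mathfrak e$ be any e-process for $\mathcal P$ in $\mathbb F$, and let $\eta>0$. For each $T$ there are a time $t\le T$ and a law $Q$ on $\mathcal F_t$, under which the ranks follow $\widetilde P$, such that
$$
Q\big(\mathfrak e_t\le M_t/V_T^{1-\eta}\big)\to1\qquad\text{as }T\to\infty.
$$

## 5 Three representative use cases

### 5.1 Testing randomness with a constant bet

For $f(s)=1+\theta(s-\frac12)$ with $0<|\theta|\le2$, we have $v=\theta^2/12$. Hence
$$
V_T\sim|\theta|\sqrt{T/(6\pi)}.
$$
Corollary 1 gives $V_T\le1+|\theta|\sqrt{T/12}$ for every $T$. This finite-sample bound is asymptotically within a factor $\sqrt{\pi/2}\approx1.25$ of the truth.

### 5.2 Testing randomness with the simple jumper

The simple jumper with weights $w_b$ and jump rate $\epsilon\in(0,1)$ is
$$
f_{ab}(s)=\big((1-\epsilon)\mathbb 1\{a=b\}+\epsilon w_b\big)\big(1+b\,\ell(s)\big),\qquad \ell(s)=s-\tfrac12,
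$$
where $a,b\in\{-1,0,1\}$ and states of zero weight are dropped. Here $\nu=w$.

If $w_1\ne w_{-1}$, case (a) applies. If $w_1=w_{-1}$, then $v=0$. In that case $(\nu G)_b=w_bb\,\ell$ and $(RG\mathbf 1)_b=\frac{1-\epsilon}{\epsilon}b\,\ell$, so (2) gives
$$
K=\frac{4w_1(1-\epsilon)}{\epsilon}\,\ell\otimes\ell\succeq0,\qquad
\det\Sigma=1+\frac{w_1(1-\epsilon)}{3\epsilon}.
$$

**Corollary 3 (The symmetric jumper needs no adjuster).** If $w_1=w_{-1}$, there is a finite constant $C=C(w,\epsilon)$ such that $M/C$ is an e-process for exchangeability in the data filtration.

For the defaults $w_b=1/3$ and $\epsilon=0.01$, we get $\det\Sigma=12$. The unscaled jumper is therefore invalid, since stopped means arbitrarily close to $\sqrt{12}$ can be attained. The violation is nevertheless bounded over all horizons. For any e-process $\mathfrak e$ in $\mathbb F$, the average $\frac12(\mathfrak e_t+M_t/C)$ is an e-process in $\mathbb F$.

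### 5.3 Testing independence

Take $d=2$ and a constant bet equal to a smooth copula density $c\not\equiv1$. Then $v=0$ and $K_1=0$. The nonzero eigenvalues of $K_0$ are plus and minus the singular values of the kernel $c-1$. The largest singular value is the maximal correlation
$$
\rho=\sup_{g_1,g_2}\operatorname{Corr}_c\big(g_1(s^1),g_2(s^2)\big).
$$
Thus $\lambda=1-\rho$, and
$$
V_T=(\log T)^{\rho+o(1)}.
$$

Henzi and Law (2024) learn their bets from past ranks. Corollary 1 covers such strategies and gives logarithmic inflation whenever the bets are bounded in $L^2$ and have uniform marginals. For example, if $\|f_t-1\|\le1$, then dividing by $8$ gives validity at all data-dependent stopping times up to $T=10^6$. The mixture adjuster already divides by about $85$ when the evidence reaches $10^4$.

## 6 Discussion

**What determines the cost of coarsening?** The pair of filtrations does not determine it. The constant bet and the symmetric jumper use the same ranks, yet one loses $\frac12\log T$ in log-evidence and the other loses a constant. What matters is whether the bets favor some ranks on average and, if they do not, whether they predict that some additive rank statistic fluctuates less than under the null.

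**Does this contradict the necessity of adjusters?** No. That result concerns functions of the running maximum that must work for every e-process. Our lifters use the current value and the bets. They do not retain the running maximum, so an adjuster remains useful when one wants insurance against a later loss of evidence.

**What is not covered?** Theorem 2 assumes a fixed score and smooth finite-state bets, and its lower bounds use continuous nulls. Theorem 1 also applies to learned conformal scores, provided their training-conditional bias can be bounded. In case (c), we identify the exact constant for late stopping and prove that $V_\infty$ is finite, but we do not give a numerical upper bound on $V_\infty$. By Lemma 1, it is the value of an optimal stopping problem under one known distribution.

## References

- Balsubramani, A. (2026). Information on trajectories: martingales and random times. arXiv:2608.20337.
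- Benveniste, A., Métivier, M., and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
- Choe, Y. J. and Ramdas, A. (2026). Combining evidence across filtrations. *J. R. Stat. Soc. B*. arXiv:2402.09698.
- Corenflos, A. (2026). An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874.
- Dawid, A. P., de Rooij, S., Shafer, G., Shen, A., Vereshchagin, N., and Vovk, V. (2011). Insuring against loss of evidence in game-theoretic probability. *Statist. Probab. Lett.* 81.
- Hao, Y. and Grünwald, P. (2024). E-values for exponential families: the general case. arXiv:2409.11134.
- Henzi, A. and Law, M. (2024). A rank-based sequential test of independence. *Biometrika* 111.
- Komlós, J., Major, P., and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32.
- Kushner, H. J. (1984). *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.
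- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Pérez-Ortiz, M. F., Lardy, T., de Heide, R., and Grünwald, P. (2024). E-statistics, group invariance and anytime-valid testing. *Ann. Statist.* 52.
- Ramdas, A., Ruf, J., Larsson, M., and Koolen, W. (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.
- Ramdas, A., Ruf, J., Larsson, M., and Koolen, W. (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.* 141.
- Shafer, G., Shen, A., Vereshchagin, N., and Vovk, V. (2011). Test martingales, Bayes factors and p-values. *Statist. Sci.* 26.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Vovk, V., Nouretdinov, I., and Gammerman, A. (2003). Testing exchangeability on-line. *ICML*.
- Vovk, V., Petej, I., Nouretdinov, I., Ahlberg, E., Carlsson, L., and Gammerman, A. (2021). Retrain or not retrain: conformal test martingales for change-point detection. *COPA*.

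## Appendix A: Proofs and additional lemmas

### A.1 Proofs for Sections 2 and 3

**Proof of Lemma 1.** In each stream, the ordering permutation is uniform and independent of the order statistics. It is in bijection with the sequence of integer ranks. This gives (a).

For (b), generate $Z_t^k$ by applying the $k$th quantile function of $P'$ to $X_t^k$. Given $Z$, the values of $X$ within each group of ties are IID and atomless. Their randomized sequential ranks within those groups are therefore independent uniforms, and they can serve as the randomizers for $Z$. With this choice, $Z$ and $X$ have the same sequential ranks, and every stopping time for $Z$ is one for $X$. With continuous marginals, $X$ can also be recovered from $Z$. ∎

**Proof of Proposition 1.** The first claim follows by stopping. For the second, let $\tau\le T$, put $w_n=\psi(V_n)$ for $n\le T$, and put $w_{T+1}=0$. Since $\mathbb E[M_\tau;\tau\le n]\le V_n$ and $V_0=1$,
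$$
\mathbb E[w_\tau M_\tau]\le\sum_{n=0}^T(w_n-w_{n+1})V_n
=\psi(1)+\sum_{n=1}^T\psi(V_n)(V_n-V_{n-1})\le1.\qquad∎
$$

**Proof of Theorem 1.** The weights $w_t=\psi(\Lambda_t)$ are nonincreasing and $\mathbb G$-predictable. For $\tau\le T$,
$$
w_\tau M_\tau\le\psi(1)+\sum_{t\le\tau}w_t(M_t-M_{t-1}).
$$
Condition the $t$th term on $\mathcal F_{t-1}$, bound it by its positive part, and then condition on $\mathcal G_{t-1}$. Using the martingale property in $\mathbb G$,
$$
\mathbb E[w_\tau M_\tau]\le\psi(1)+\sum_{t\le T}\mathbb E[w_t\delta_tM_{t-1}]
=\psi(1)+\mathbb E\Big[M_T\sum_{t\le T}w_t\delta_t\Big]\le\psi(1)+\int_1^\infty\psi\le1.
$$
For the last claim, take $\psi=c^{-1}\mathbb 1_{[1,c]}$. ∎

**Proof of Corollary 1.** By Lemma 1, we may work under $P$. Given $\mathcal F_{t-1}$, the rank $s_t^k$ falls in the $i$th of $t$ equal cells with probability $D_i^k$, the $i$th spacing of stream $k$. It is uniform within that cell. The vectors $D^k$ are independent $\mathrm{Dirichlet}(1,\dots,1)$ vectors, independent of $\mathcal G_{t-1}$.

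For vectors $h,h'$ with zero sum,
$$
\mathbb E\Big[\sum_iD_i^kh_i\sum_jD_j^kh'_j\Big]=\frac1{t+1}\cdot\frac1t\sum_ih_ih_i'.
$$
Apply this in each coordinate to the cell averages of $f_t$. Given $\mathcal G_{t-1}$, the variable $\mathbb E[f_t(s_t)\mid\mathcal F_{t-1}]-1$ has mean zero and variance at most $\sum_J\|f_{t,J}\|^2(t+1)^{-|J|}$. The expected positive part of a centered variable is at most half its standard deviation. ∎

### A.2 Proof of Theorem 2: Upper bounds

We work under $P$ and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $\hat F_t^k$ be the empirical distribution function of stream $k$. Put
$$
\varepsilon=t^{-1/2},\qquad \alpha_t^k(x)=\sqrt t\,(\hat F_t^k(x)-x),\qquad \omega_t=1+\max_k\|\alpha_t^k\|_\infty .
$$
Since $P(\|\alpha_t^k\|_\infty>x)\le2e^{-2x^2}$ (Massart, 1990), every moment of $\omega_t$ is bounded in $t$. We write $O_*(r)$ for a quantity bounded by $C\omega_t^Cr$. Note that $\|\alpha_{t+1}^k-\alpha_t^k\|_\infty\le2\varepsilon$.

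For smooth $g\in\mathcal H$, set
$$
\gamma_t(g)=\varepsilon\sum_{i\le t}g(X_i)=-\sum_k\int g_k'\,\alpha_t^k .
$$
For a symmetric operator $A$ on $\mathcal H$ with a smooth kernel, set $A\gamma_t=\varepsilon\sum_{i\le t}A(\cdot,X_i)$ and $A[\gamma_t]=\gamma_t(A\gamma_t)$. These are functions of $O_t$, and $|A[\gamma_t]|\le C\omega_t^2$. Operations on $G$ are entrywise, as are positive parts of vectors.

**Lemma 2 (Reduction to the null).** Let $H_t$ be integrable column vectors that are functions of $O_t$, and put $\Delta_t=\mathbb E_t[f(s_{t+1})H_{t+1}]-H_t$. If $n\le\tau\le T$, then
$$
\mathbb E[M_\tau]\le\nu\,\mathbb E\Big[H_n+\sum_{t=n}^{T-1}\Delta_t^++\sum_{t=n}^T(\mathbf 1-H_t)^+\Big].
$$

*Proof.* Let $\mu_t=\nu f(s_1)\cdots f(s_t)$. This vector is nonnegative, has mean $\nu$, and is independent of $O_t$. Also, $\Delta_t$ is a function of $O_t$. The claim follows from
$$
M_\tau\le\mu_\tau H_\tau+\sum_{t=n}^T\mu_t(\mathbf 1-H_t)^+,\qquad
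\mathbb E[\mu_\tau H_\tau]=\mathbb E[\mu_nH_n]+\sum_{t=n}^{T-1}\mathbb E[\mu_t\Delta_t;\tau>t].\qquad∎
$$

Suppose that $H_t\ge\mathbf 1-O_*(t^{-1/8})$ for $t\ge n$. Apply Lemma 2 to $(1+\eta)H_t$, and bound the last sum using high moments of $\omega_t$. For every $\eta>0$,
$$
\sup_{n\le\tau\le T}\mathbb E[M_\tau]\le(1+\eta)\,\nu\,\mathbb E\Big[H_n+\sum_{t=n}^{T-1}\Delta_t^+\Big]+\frac{C_\eta}{n}. \tag{3}
$$

Write $X,U,s$ for the variables at time $t+1$. Then
$$
s^k=X^k+\varepsilon\alpha_t^k(X^k)+\varepsilon^2(U^k-X^k)+O_*(\varepsilon^3).
$$
Taylor's theorem gives
$$
f(s)=f(X)+\varepsilon f^{(1)}+\varepsilon^2f^{(2)}+O_*(\varepsilon^3), \tag{4}
$$
where
$$
f^{(1)}=\sum_k\partial_kf(X)\,\alpha_t^k(X^k),
$$
$$
f^{(2)}=\sum_k\partial_kf(X)(U^k-X^k)+\frac12\sum_{k,l}\partial_k\partial_lf(X)\,\alpha_t^k(X^k)\alpha_t^l(X^l).
$$
In particular, $\mathbb E_tf^{(1)}=-\gamma_t(G)$. We will repeatedly use $(I-\Pi)R=I-\mathbf 1\nu$.

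**Upper bound in (a).** Take $H_t=\mathbf 1-\varepsilon R\gamma_t(G)\mathbf 1$. By (4),
$$
\Delta_t=-\varepsilon\gamma_t(\bar g)\mathbf 1+O_*(\varepsilon^2).
$$
The central limit theorem and uniform integrability give $\mathbb E[(-\gamma_t(\bar g))^+]\to\sqrt{v/(2\pi)}$. Summing in (3) and letting $\eta\downarrow0$ yields $V_T\le(1+o(1))\sqrt{2vT/\pi}$.

For the rest of this subsection, assume $v=0$. If $\lambda>0$, define
$$
B=I-\Sigma^{-1}=K-K\Sigma^{-1}K,\qquad q_t=\tfrac12B[\gamma_t].
$$
The second expression shows that $B$ has a smooth kernel. If $\lambda=0$, set $B=0$ and use the next lemma only for constant $\phi$.

**Lemma 3 (The averaged drift).** Let $\phi:\mathbb R\to\mathbb R$ and its first three derivatives be continuous and bounded by one. There are functions $H_t^\phi$ of $O_t$, linear in $\phi$, such that $H_t^\phi=\phi(q_t)\mathbf 1+O_*(\varepsilon)$ and
$$
\Delta_t=\frac1{2t}\Big\{(\phi''-\phi')(q_t)\,(KB)[\gamma_t]+(\phi-\phi')(q_t)\big(K[\gamma_t]-\operatorname{tr}K\big)\Big\}\mathbf 1+O_*(\varepsilon^3). \tag{5}
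$$
The implied constants do not depend on $\phi$.

*Proof.* Suppress the subscript $t$, and put
$$
\Phi=\phi(q),\qquad \Phi'=\phi'(q)B\gamma,\qquad \Phi''=\phi''(q)B\gamma\otimes B\gamma+\phi'(q)B.
$$
We have $q_{t+1}=\frac t{t+1}\big(q+\varepsilon(B\gamma)(X)+\frac12\varepsilon^2B(X,X)\big)$. Hence
$$
\Phi_{t+1}=\Phi+\varepsilon\Phi'(X)+\tfrac12\varepsilon^2\big(\Phi''(X,X)-\gamma(\Phi')\big)+O_*(\varepsilon^3).
$$
Multiplying by (4) gives
$$
\mathbb E_t[f(s)\Phi_{t+1}]\mathbf 1=\Phi\mathbf 1+\varepsilon\Psi+\varepsilon^2Y^{(1)}+O_*(\varepsilon^3),
$$
where
$$
\Psi=\big(\langle G,\Phi'\rangle-\Phi\gamma(G)\big)\mathbf 1,
$$
$$
Y^{(1)}=\mathbb E_t\Big[\Phi f^{(2)}+\Phi'(X)f^{(1)}+\tfrac12\big(\Phi''(X,X)-\gamma(\Phi')\big)f(X)\Big]\mathbf 1 .
$$
Since $\bar g=0$, we have $\nu\Psi=0$.

The marginals of $\bar f$ are constant. Consequently, a derivative of $\bar f$ in coordinate $k$ alone integrates to zero against any function of that coordinate. Integrating the remaining terms by parts gives
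$$
\nu\,\mathbb E_t[f^{(2)}]\mathbf 1=\tfrac12K_0[\gamma],\qquad
\nu\,\mathbb E_t[\Phi'(X)f^{(1)}]\mathbf 1=-\gamma(K_0\Phi').
$$
Moreover, $\int\bar f(x)\Phi''(x,x)\,dx=\operatorname{tr}((I+K_0)\Phi'')$ and $\operatorname{tr}K_0=0$. Therefore
$$
2\nu Y^{(1)}=\operatorname{tr}((I+K_0)\Phi'')-\gamma((I+2K_0)\Phi')+\big(K_0[\gamma]-\operatorname{tr}K_0\big)\Phi. \tag{6}
$$

Next, $\Psi_{t+1}=\Psi+\varepsilon\Psi'(X)+O_*(\varepsilon^2)$, where $\Psi'=(\Phi''G-\Phi'\gamma(G)-\Phi G)\mathbf 1$. It follows that
$$
\mathbb E_t[f(s)R\Psi_{t+1}]=\Pi R\Psi+\varepsilon Y^{(2)}+O_*(\varepsilon^2),\qquad
Y^{(2)}=\int GR\Psi'-\gamma(G)R\Psi .
$$
With $u=\nu G$ and $w=RG\mathbf 1$,
$$
\nu Y^{(2)}=\sum_b\Big\{\langle u_b,\Phi''w_b\rangle-\langle u_b,\Phi'\rangle\gamma(w_b)-\gamma(u_b)\langle w_b,\Phi'\rangle+\big(\gamma(u_b)\gamma(w_b)-\langle u_b,w_b\rangle\big)\Phi\Big\}.
$$
By (2), this says
$$
2\nu Y^{(2)}=\operatorname{tr}(K_1\Phi'')-2\gamma(K_1\Phi')+\big(K_1[\gamma]-\operatorname{tr}K_1\big)\Phi. \tag{7}
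$$

Put $Y=Y^{(1)}+Y^{(2)}$. Each of its terms is $\phi^{(j)}(q_t)$, with $j\le2$, times a fixed polynomial functional of $\alpha_t$ that is continuous in the supremum norm. Thus $Y_{t+1}-Y_t=O_*(\varepsilon)$. Define
$$
H_t^\phi=\Phi_t\mathbf 1+t^{-1/2}R\Psi_t+t^{-1}RY_t .
$$
The terms of order $\varepsilon$ in $\Delta_t$ cancel, leaving $\Delta_t=\varepsilon^2(\nu Y)\mathbf 1+O_*(\varepsilon^3)$. Add (6) and (7). When $\lambda>0$, the identities $\Sigma B=K$, $B\Sigma B=KB$ and $(I+2K)B=K+KB$ give (5). For constant $\phi$, these identities are not needed. ∎

Taking $\phi=1$ in Lemma 3 and applying (3) shows that
$$
V_T=O(\log T)\qquad\text{whenever }v=0. \tag{8}
$$
This proves the upper bound in (b) when $\lambda=0$. Assume from now on that $\lambda>0$.

**Lemma 4 (Tails of the quadratic form).** Let $b_j$ be the eigenvalues of $B$, and let $N_j$ be independent standard normals. Then $q_t$ converges in law to $q_\infty=\frac12\sum_jb_jN_j^2$. If $\theta\in\mathbb R$ satisfies $\sup_j\theta b_j<1$, then
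$$
\mathbb E[\omega_t^2;\theta q_t>x]\le C_\theta(e^{-x}+t^{-1})\qquad\text{for all }x\in\mathbb R.
$$

*Proof.* Komlós et al. (1975) couple $\alpha_t^k$ with a Brownian bridge so that their supremum distance exceeds $(C\log t+y)/\sqrt t$ with probability at most $Ce^{-cy}$. Use this coupling independently in each stream.

The variable $q_t$ is a fixed quadratic form in $\alpha_t$, continuous in the supremum norm. Its value at the bridges has the law of $q_\infty$. Outside an event of probability $O(t^{-2})$, the two values differ by $O(t^{-1/2}\log^2(t+1))$. This proves convergence.

Choose $p\in(1,2]$ with $\sup_jp\theta b_j<1$. Then $\mathbb Ee^{p\theta q_\infty}=\det(I-p\theta B)^{-1/2}$ is finite, so $P(\theta q_t>x)\le C(e^{-px}+t^{-2})$. Hölder's inequality completes the proof. ∎

The leading term in (5) vanishes for $\phi(q)=e^q$, so we use a truncated exponential. Fix a smooth nondecreasing function $\vartheta(x)\le e^x$ that equals $e^x$ for $x\le0$ and is constant for $x\ge1$. Set
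$$
\phi_t(q)=t^{1/4}\vartheta\big(q-\tfrac14\log t\big),\qquad H_t^\circ=H_t^{\phi_t}.
$$
The $C^3$ norms of $\phi_t$ and $\phi_{t+1}-\phi_t$ are $O(t^{1/4})$ and $O(t^{-3/4})$, respectively. For $q\le\frac14\log t$, both $\phi_t$ and $\phi_{t+1}$ equal $e^q$. Lemma 3 and linearity give $H_t^\circ=\phi_t(q_t)\mathbf 1+O_*(t^{-1/4})$ and
$$
\mathbb E|\Delta_t^\circ|\le Ct^{-3/4}\Big\{\mathbb E\big[\omega_t^2;q_t>\tfrac14\log t\big]+P\big(q_{t+1}>\tfrac14\log t\big)\Big\}+Ct^{-5/4}.
$$
Since $\sup_jb_j\le1-1/\|\Sigma\|<1$, Lemma 4 applies with some $\theta\in(1,2)$. It shows that the right side is summable. It also shows that $P(\phi_n(q_n)>y)\le Cy^{-\theta}$, because $\phi_n(q)\le\min(e^q,en^{1/4})$. Consequently,
$$
\sum_t\mathbb E|\Delta_t^\circ|<\infty,\qquad
\nu\,\mathbb EH_n^\circ\to\mathbb Ee^{q_\infty}=\sqrt{\det\Sigma}. \tag{9}
$$

**Upper bound in (c).** Here $B\succeq0$, so $q_t\ge0$ and $\phi_t(q_t)\ge1$. Apply (3) to $H^\circ$ and use (9). This gives $V_\infty<\infty$ and $\limsup_n\sup_{\tau\ge n}\mathbb E[M_\tau]\le\sqrt{\det\Sigma}$.

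**Upper bound in (b).** Put $L=(\log T)^{1-\lambda}$ and $n=\lceil L^8\rceil$. Fix a smooth function $\beta:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Let
$$
H_t=LH_t^\circ+H_t^{\beta(\cdot+\log L)}.
$$
Since $L\phi_t(q)+\beta(q+\log L)\ge1$ for all $q$, we have $H_t\ge\mathbf 1-O_*(t^{-1/8})$ for $t\ge n$, uniformly in $T$.

The smallest eigenvalue of $B$ is $1-1/\lambda$. Fix $0<\theta<\lambda/(1-\lambda)$. By (5) and Lemma 4, applied with $-\theta$, the second summand of $H_t$ has expected absolute drift at most
$$
Ct^{-1}\mathbb E[\omega_t^2;q_t<1-\log L]+Ct^{-3/2}\le Ct^{-1}L^{-\theta}+Ct^{-3/2}.
$$
Using $M_\tau\le M_{\tau\wedge n}+M_{\tau\vee n}$ together with (3), (8) and (9), we obtain
$$
V_T\le C\big(\log n+L+L^{-\theta}\log T\big).
$$
Letting $\theta\uparrow\lambda/(1-\lambda)$ gives $V_T\le(\log T)^{1-\lambda+o(1)}$.

### A.3 Proof of Theorem 2: Lower bounds

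Let $\widetilde P_t=M_t\cdot P$ on $\mathcal F_t$. By Lemma 1, under $\widetilde P_t$ the ranks follow $\widetilde P$, while $O_t$ is independent of them and has its null law.

Each lower bound uses deterministic *check times* $t\le T$ and events $A_t\in\sigma(O_t)$. Stop at the first check time at which $A_t$ occurs, or at $T$ if there is none. Writing $D_t=A_t\setminus\bigcup_{n<t}A_n$, with indices ranging over check times,
$$
\mathbb E_P[M_\tau]\ge\sum_t\widetilde P_t(D_t)=\sum_tP(A_t)\,\widetilde P_t(D_t\mid A_t). \tag{10}
$$

**Lower bound in (a).** Fix $\eta\in(0,1)$ and let $b=\lfloor T^{1/4}\rfloor$. The check times are the multiples of $b$ in $[\eta T,T]$. With $W_t=\sum_{i\le t}\bar g(X_i)$, put
$$
A_t=\{0\le W_t<(1-\eta)vb,\ \omega_t\le\log T\}.
$$
The Berry–Esseen theorem gives $P(A_t)\sim(1-\eta)b\sqrt{v/(2\pi t)}$, uniformly over check times. Thus
$$
\sum_tP(A_t)\sim(1-\eta)(1-\sqrt\eta)\sqrt{2vT/\pi}.
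$$
It remains to show that $\widetilde P_t(D_t\mid A_t)\to1$ uniformly.

Choose $k$ and $x_0\in(0,1)$ with $\int_0^{x_0}\bar g_k\ne0$. After reflecting stream $k$ if necessary, this integral is positive. There are then $\kappa,\zeta>0$ with
$$
\widetilde P(s_1^k\le x_0-\zeta)\ge x_0+\zeta+2\kappa.
$$
Let $E_t$ be the event that both of the following hold in every block between consecutive check times up to $t$:

- the frequency of $\{s_u^k\le x_0-\zeta\}$ is at least $x_0+\zeta+\kappa$;
- the average of $\bar g(s_u)$ is at least $(1-\eta/2)v$.

The mean of $\bar g(s_u)$ under $\widetilde P$ is $v$. Averages of bounded functions of a finite ergodic hidden Markov chain concentrate exponentially, so $\widetilde P_t(E_t^c)\le CTe^{-cb}$. Also, $E_t$ is independent of $A_t$. We show that $A_t\cap E_t\subseteq D_t$ for large $T$.

Suppose that $A_n\cap A_t\cap E_t$ occurs for a check time $n<t$. Put $y_u=\hat F_u^k(x_0)$, so that
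$$
uy_u-(u-1)y_{u-1}=\mathbb 1\{s_u^k\le y_u\}.
$$
Over one block, $y$ changes by $o(1)$. If $m<t$ is a check time with $|y_m-x_0|\le\zeta/2$, then $y$ stays within $\zeta$ of $x_0$ throughout the next block. The first condition in $E_t$ then gives $y_{m+b}\ge y_m+\kappa b/T$. By induction from $n$,
$$
y_t\ge\min\{x_0+\zeta/4,\ y_n+\kappa(t-n)/T\}.
$$
Both $y_n$ and $y_t$ are within $\log T/\sqrt{\eta T}$ of $x_0$. Hence $t-n=O(\sqrt T\log T)$.

For $n<u\le t$, every $\hat F_u^l$ is therefore uniformly within $o(1)$ of the identity, so $X_u=s_u+o(1)$. The second condition in $E_t$ now gives $W_t-W_n\ge(1-\eta)vb$. This contradicts $A_n\cap A_t$. Letting $\eta\downarrow0$ completes (a).

The remaining cases need two lemmas, both for $v=0$.

**Lemma 5 (Slowly varying sums).** Let $z_1,\dots,z_t$ be sufficiently small elements of a fixed finite-dimensional space of bounded functions in $\mathcal H$. Then
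$$
\log\mathbb E_{\widetilde P}\exp\sum_uz_u(s_u)=\frac12\sum_u\langle z_u,\Sigma z_u\rangle+O\Big(\max_u\|z_u\|+\sum_u\|z_{u+1}-z_u\|+\sum_u\|z_u\|^3\Big).
$$

*Proof.* The expectation equals $\nu\Pi(z_1)\cdots\Pi(z_t)\mathbf 1$, where $\Pi(z)=\int fe^z$. Near zero, the Perron root of $\Pi(z)$ and its positive right eigenvector $r(z)$ are smooth, with $r(0)=\mathbf 1$. By second-order perturbation, the root is
$$
1+\frac12\int\bar fz^2+\nu\langle G,z\rangle R\langle G,z\rangle\mathbf 1+O(\|z\|^3)
=\exp\Big\{\frac12\langle z,\Sigma z\rangle+O(\|z\|^3)\Big\}.
$$
Componentwise, $r(z')=r(z)e^{O(\|z-z'\|)}$. Evaluate the product of nonnegative matrices from the right, replacing the vector by $r(z_u)$ before applying $\Pi(z_u)$. ∎

**Lemma 6 (Running the sample backwards).** For smooth $g\in\mathcal H$ and $n<t$,
$$
\gamma_n(g)=\sqrt{n/t}\,\gamma_t(g)+S_{n,t}(g)+r_{n,t},\qquad
S_{n,t}(g)=-\sqrt n\sum_{u=n+1}^t\frac{g(s_u)}{u-1},
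$$
where $\mathbb E_{\widetilde P_t}[r_{n,t}^2]\le C_gn^{-1/4}$.

*Proof.* All expectations are under $\widetilde P_t$, extended to include the hidden states $a_0,\dots,a_t$ independently of $O_t$. Let
$$
\mathcal B_u=\sigma(O_t,a_u,\dots,a_t,s_{u+1},\dots,s_t).
$$
Then $O_u$ is $\mathcal B_u$-measurable. Given $\mathcal B_u$, the pair $(a_{u-1},s_u)$ has density $\nu_af_{a,a_u}(s)/\nu_{a_u}$. Let $\Pi^*$ be the time reversal of $\Pi$.

Suppose that $h_u\in\mathcal H$ is a function of $O_u$, with $\|h_u\|_\infty\le L$ and $\|h_u-h_{u-1}\|_1\le L/u$. The vector
$$
\theta_u(b)=\nu_b^{-1}\sum_a\nu_a\int f_{ab}h_u
$$
has $\nu$-mean $\int\bar fh_u=0$. Hence $\chi_u-\Pi^*\chi_u=\theta_u$ has a solution that is linear in $h_u$ and satisfies $|\chi_u|\le C\|h_u\|_1$. The variables
$$
h_u(s_u)+\chi_u(a_{u-1})-\chi_u(a_u)
$$
are reverse martingale differences, with conditional second moments at most $C\|h_u\|^2$. After division by $u-1$, the added terms sum to $O(L/n)$, by summation by parts. Thus
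$$
\mathbb E\Big(\sum_{u=n+1}^t\frac{h_u(s_u)}{u-1}\Big)^2\le\frac{CL^2}{n^2}+C\sum_{u=n+1}^t\frac{\mathbb E\|h_u\|^2}{u^2}. \tag{11}
$$

Now let $g\in\mathcal H$ be Lipschitz. Put $m_u=u^{-1}\sum_{i\le u}g(X_i)$ and $h_u=g\circ\hat F_u^{-1}-m_u$, where the empirical quantile map acts coordinatewise. Since $X_u=\hat F_u^{-1}(s_u)$,
$$
m_n=m_t-\sum_{u=n+1}^t\frac{h_u(s_u)}{u-1}. \tag{12}
$$
Successive empirical quantile functions differ by at most $1/u$ in $L^1$. So (11) applies with $L=C\operatorname{Lip}(g)$. As $m_t$ has its null law, we get $\mathbb Em_n^2\le C\operatorname{Lip}(g)^2/n$.

Apply this bound to centered ramp functions of width $n^{-1/4}$ that bracket an indicator. It gives $\mathbb E|\hat F_n^k(x)-x|\le Cn^{-1/4}$, uniformly in $x$ and $t\ge n$. For fixed smooth $g$, it follows that
$$
\mathbb E\|h_u-g\|^2\le C_g\sum_k\int\mathbb E|\hat F_u^k(x)-x|\,dx\le C_gu^{-1/4}.
$$
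Apply (11) to $h_u-g$, and multiply (12) by $\sqrt n$. ∎

**Lower bound in (b).** Since $K$ is compact and $\lambda<1$, there is a unit eigenfunction $g$ with $\Sigma g=\lambda g$. It is smooth because $K$ has a smooth kernel. Fix $\lambda<\lambda''<\lambda'<1$, and put $x=\sqrt{2\lambda'\log\log T}$.

Choose $(\log T)^{1-o(1)}$ check times in $[\sqrt T,T]$ whose successive ratios are at least $\exp\{(\log\log T)^2\}$. Let $A_t=\{\gamma_t(g)\ge x\}$. By the Berry–Esseen theorem, $P(A_t)=(\log T)^{-\lambda'+o(1)}$.

For check times $n<t$, Lemma 6 gives
$$
A_n\subseteq\{S_{n,t}(g)\ge x-1\}\cup\big\{|\sqrt{n/t}\,\gamma_t(g)+r_{n,t}|>1\big\}.
$$
Under $\widetilde P_t$, the first event is independent of $A_t$. Lemma 5 and Chernoff's bound, with parameter $x/\lambda''$, bound its probability by $(\log T)^{-\lambda'/\lambda''+o(1)}$. The second event has probability at most $C(n/t+n^{-1/4})$, which is smaller than every negative power of $\log T$.

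A union bound over $n$ gives $\widetilde P_t(D_t\mid A_t)\to1$ uniformly. By (10), $V_T\ge(\log T)^{1-\lambda'-o(1)}$. Letting $\lambda'\downarrow\lambda$ completes (b).

**Lower bound in (c).** If $K=0$, a deterministic stopping time suffices. Otherwise, let $g_1,\dots,g_m$ be orthonormal eigenfunctions of $\Sigma$ with eigenvalues $\sigma_1,\dots,\sigma_m>1$. They are smooth. Write $\Gamma_t=(\gamma_t(g_1),\dots,\gamma_t(g_m))$.

Fix $J$ and a ball $A\subset\mathbb R^m$ centered at zero. Use the check times $t_j=N^j$ for $j\le J$, with $A_t=\{\Gamma_t\in A\}$, and let $N\to\infty$.

Under $\widetilde P_{t_j}$, Lemma 6 replaces $\gamma_{t_i}(g)$ by $S_{t_i,t_j}(g)$ for $i<j$, up to an error that vanishes in probability. Lemma 5 gives the joint moment generating function of these sums. The cross terms for $i<i'$ are $O(\sqrt{t_i/t_{i'}})$ and tend to zero. The sums are also independent of $\Gamma_{t_j}$. Hence $\Gamma_{t_1},\dots,\Gamma_{t_j}$ converge to independent centered Gaussian vectors. The last has covariance $I_m$, and the others have covariance $\operatorname{diag}(\sigma_1,\dots,\sigma_m)$.

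Let $p_0$ and $p_1$ be the probabilities of $A$ under these two laws, respectively. By (10), for every $n$,
$$
\sup_{\tau\ge n}\mathbb E_P[M_\tau]\ge\sum_{j=1}^Jp_0(1-p_1)^{j-1}.
$$
Let $J\to\infty$ and then shrink the ball. The bound tends first to $p_0/p_1$ and then to $\sqrt{\sigma_1\cdots\sigma_m}$. Including more eigenfunctions gives $\sqrt{\det\Sigma}$. This completes the proof of Theorem 2. ∎

### A.4 Proof of Corollary 2

Use the construction for (a) or (b), and put $Q_t=\widetilde P_t(\,\cdot\mid A_t)$ and $S=\sum_tP(A_t)$. The ranks follow $\widetilde P$ under each $Q_t$, because $A_t$ depends only on $O_t$. We showed that $Q_t(D_t)\to1$ uniformly. Also $S/V_T^{1-\eta}\to\infty$, provided that in case (b) we take $\lambda'$ close enough to $\lambda$.

Validity of $\mathfrak e$ gives
$$
\sum_tP(A_t)\,\mathbb E_{Q_t}[\mathfrak e_t/M_t;D_t]\le\mathbb E_P[\mathfrak e_\tau]\le1 .
$$
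Some check time therefore satisfies $\mathbb E_{Q_t}[\mathfrak e_t/M_t;D_t]\le1/S$. At that time, Markov's inequality gives
$$
Q_t\big(\mathfrak e_t>M_t/V_T^{1-\eta}\big)\le Q_t(D_t^c)+V_T^{1-\eta}/S\to0.\qquad∎
$$
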